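# The Coefficient of the Cube-Root Learning Curve for Regular Machines, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**A deterministic machine trained by counting its errors on the signals of a noisy teacher has a learning curve $\varepsilon(t)\sim Dt^{-1/3}$. The exponent is classical, but $D$ is defined by a nonconvex random optimization over all $m$ parameters. We determine $D$ within a factor of 22, whatever the value of $m$, for every regular machine. Regularity means mainly that the machine is smooth, that its correct parameter is unique and nondegenerate, and that the teacher's label probability crosses $1/2$ with positive slope. The answer is $D\asymp(\eta^2m_1)^{1/3}$, where $\eta$ is the noise level and $m_1\le m$ is the value of a concave maximization problem. A second formula gives the excess prediction error up to absolute constants. The main step applies to every continuous gaussian field with stationary increments. It shows in particular that the mean height of a four-dimensional harmonic interface of side $L$ in a Brownian environment has order $(\log L)^{1/3}$.**

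## 1 Introduction

Amari *et al.* (1992) distinguished four types of learning curves. They observed that stochastic machines carry a Riemannian geometry and deterministic machines a Finslerian one, and asked how the failure of the annealed approximation depends on the number of parameters. The two geometries meet in their third case, a deterministic machine with a noisy teacher. There they obtained a $t^{-1/2}$ law for the maximum likelihood estimator, which requires a model of the noise.

A machine that only counts its errors behaves differently. Its generalization error has order $t^{-1/3}$, as was shown by Kim and Pollard (1990) for the maximum score estimator and found by Kabashima and Shinomoto (1992) in the setting of learning curves. The rescaled parameter converges to the point where a rough gaussian field minus a quadratic form is largest. For one parameter this point has the distribution of Chernoff (1964), whose moments are known (Groeneboom and Wellner 2001).

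For many parameters the limit theorem does not reveal the size of the coefficient. Bounds in terms of the dimension have been obtained by empirical process methods (Massart and Nédélec 2006; Mukherjee *et al.* 2021). They describe the worst case over a class of problems. We know of no published two-sided estimate for a given general machine.

The same limit occurs in the theory of interfaces in random media, where the energy balance of Imry and Ma (1975) is used to guess the size of the displacement (Grinstein and Ma 1982). Dembin *et al.* (2025) proved the resulting exponents for lattice interfaces of dimension at most three, and localization from dimension five on. Their bounds in dimension four do not match.

We prove here a matrix form of this balance, with absolute constants and with no assumption on the geometry. It gives the coefficient of the cube-root curve for every regular machine, and also settles the order of the height in dimension four. Neither the annealed approximation nor the replica method is used.

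## 2 Main Results

A machine with parameter $w$ in a compact subset of $R^m$ answers $1$ to an input $x\in R^n$ if $f(x,w)>0$, and $-1$ otherwise. Inputs are independent with density $p(x)$. The teacher has an interior parameter $w_0$ and gives the signal $y=1$ with probability $k[f(x,w_0)]$, and $y=-1$ otherwise.

Let $d(w,w')$ be the probability that two machines answer differently, and $R(w)$ the probability that machine $w$ contradicts the signal. Put $u(x)=\nabla_wf(x,w_0)$. On the boundary $f(x,w_0)=0$, with surface element $dA$, define the measure

$$d\sigma=p(x)\,dA/|\nabla_xf(x,w_0)|.$$

We call the machine, together with its inputs and teacher, *regular* if the following hold.

1. The density $p$ is continuous with compact support, $f$ is continuously differentiable, and $\nabla_xf(x,w_0)\ne0$ at boundary points in that support.
2. The function $k$ is nondecreasing, $k(0)=1/2$, and $k'(0)>0$.
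3. The dichotomies have finite VC dimension, $d(w,w_0)$ is bounded away from zero outside each neighborhood of $w_0$, and $\int uu^Td\sigma$ is nonsingular.

Let $N(w)$ count the errors on $t$ examples. The trained parameter $\hat w$ is either a minimizer of $N$, or a sample from the Gibbs density proportional to $q(w)e^{-N(w)/T}$. Here $T>0$ is fixed and the prior $q$ is continuous and positive. The generalization error and the excess prediction error are

$$\varepsilon(t)=E\,d(\hat w,w_0),\qquad \Delta(t)=E\,R(\hat w)-R(w_0).$$

Let $\sigma_0$ be the mass of $\sigma$, and define the noise level $\eta=\sigma_0/[2k'(0)]$. Write $E_z$ for the average under $\sigma/\sigma_0$, and standardize the gradient by

$$z=(E_z\,uu^T)^{-1/2}u,\qquad E_z\,zz^T=I.$$

Two effective numbers of parameters are defined from the law of $z$:

$$m_1=\max_{S\succeq0,\ \operatorname{tr}S^2\le1}\Big(E_z\sqrt{z^TSz}\Big)^4,\qquad
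m_2=\Big[\frac13\sum_{l=1}^m\Big(\frac{\tau(l)}{l}\Big)^{2/3}\Big]^{3/2}.$$

Here $\tau(l)$ is the minimum of $E_z\operatorname{dist}(z,U)$ over linear subspaces $U$ of dimension less than $l$. The average in the first formula is concave in $S$. Both numbers are at most $m$, since $E_z\sqrt{z^TSz}\le\sqrt{\operatorname{tr}S}$ and $\tau(l)\le\sqrt m$.

The limit $t\to\infty$ is taken with the machine fixed. Unless stated otherwise, $\asymp$ means equality up to absolute constant factors.

**Result 1.** For a regular machine, $\varepsilon(t)\sim Dt^{-1/3}$, where

$$\tfrac1{11}(\eta^2m_1)^{1/3}\le D\le2(\eta^2m_1)^{1/3}.$$

**Result 2.** For a regular machine, $\Delta(t)\sim D't^{-2/3}$, where

$$D'\asymp(\eta\,m_2^2)^{1/3}.$$

**Result 3.** Let $B$ be any continuous centered gaussian field on $R^m$ with $E[B(h)-B(h')]^2=\gamma(h-h')$. Let $V$ be positive definite, and let $H$ maximize $B(h)-\frac12h^TVh$. Then

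$$E\gamma(H)\asymp\sup_{S\succeq0}\big\{E\gamma(S^{1/2}g)-\operatorname{tr}[(VS)^2]\big\},$$

where $g$ is a standard gaussian vector.

## 3 The Limiting Random Field

This section follows Kim and Pollard (1990), with the additions needed for moments and for Gibbs learning. Its constants may depend on the machine.

Near the boundary, take $s=f(x,w_0)$ as a coordinate. Then $f(x,w_0+rh)=s+r\,u\cdot h+o(r)$, and a wrong answer at $x$ increases the risk by $|2k(s)-1|$. The coarea formula gives, uniformly for bounded $h,h'$,

$$d(w_0+rh,w_0+rh')=r\,a(h-h')+o(r),\qquad a(h)=\int|u\cdot h|\,d\sigma,$$

$$R(w_0+rh)-R(w_0)=\tfrac12r^2h^TVh+o(r^2),\qquad V=2k'(0)\int uu^Td\sigma .$$

Thus $a$ is the Finsler norm of Amari *et al.* (1992), and $V$ is a Riemannian metric.

For $w$ near $w_0$ we have $\text{Prob}\{|f(x,w)|\le r\}\le Cr$. Consider the differences between the error indicators of $w$ and $w_0$, for $|w-w_0|\le r$. They have an envelope of $L^2$ norm at most $C\sqrt r$. A grid in $w$ covers them by $(C/\delta)^{2m}$ brackets of size $\delta\sqrt r$.

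The bracketing central limit theorem (van der Vaart 1998, Theorem 19.28) therefore gives weak convergence on compact sets,

$$t^{-1/3}[N(w_0)-N(w_0+t^{-1/3}h)]\ \Rightarrow\ B(h)-\tfrac12h^TVh,\tag{3.1}$$

where $B$ is continuous, centered and gaussian, $B(0)=0$, and $E[B(h)-B(h')]^2=a(h-h')$.

Let $Y_r$ be the largest absolute deviation of $N(w)-N(w_0)$ from its mean for $|w-w_0|\le r$. The bracketing maximal inequality (*ibid.*, Corollary 19.35) gives $EY_r\le C\sqrt{tr}$. The Efron–Stein inequality and the envelope give $\operatorname{Var}Y_r\le Ctr$. Hence $EY_r^2\le Ctr$.

Except with probability $O(1/t)$,

$$N(\hat w)\le N(w_0)+t^{1/3}.\tag{3.2}$$

This is clear for a minimizer. For a Gibbs sample, $N$ is constant on the ball of radius $t^{-2}$ about $w_0$ with probability $1-O(1/t)$. On that event the Gibbs mass violating (3.2) is at most $Ct^{2m}e^{-t^{1/3}/T}$.

Suppose that (3.2) holds, that $\hat w$ lies in a small fixed neighborhood of $w_0$, and that $l<t^{1/3}|\hat w-w_0|\le2l$. Then $Y_{2lt^{-1/3}}\ge(cl^2-1)t^{1/3}$, which has probability $O(l^{-3})$. Outside the neighborhood $R-R(w_0)$ is bounded away from zero, so the VC inequality makes (3.2) exponentially unlikely there. Consequently $t^{2/3}|\hat w-w_0|^2$ is uniformly integrable.

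A Gibbs sample is also a near minimizer. Given $\delta>0$, equicontinuity in (3.1) provides, with probability at least $1-\delta$ for large $t$, a ball of radius $c_\delta t^{-1/3}$ on which $N\le\min N+\delta t^{1/3}$. The Gibbs mass where $N>\min N+2\delta t^{1/3}$ is then at most $C_\delta t^{m/3}e^{-\delta t^{1/3}/T}$.

The limit in (3.1) has a unique maximizer, as checked in the next section. By the argmax theorem (Kim and Pollard 1990, Theorem 2.7), $t^{1/3}(\hat w-w_0)$ converges to it in law. Under $h\mapsto V^{1/2}h$ the norm $a$ becomes $\sqrt\eta\,E_z|z\cdot h|$. A dilation by $\eta^{1/6}$ removes the factor $\sqrt\eta$, and we obtain the following.

**Lemma 1.** *For a regular machine, let $B$ have increment variance $\gamma(h)=E_z|z\cdot h|$, and let $H$ maximize $B(h)-\frac12|h|^2$. Then $\varepsilon(t)\sim Dt^{-1/3}$ and $\Delta(t)\sim D't^{-2/3}$, with*

$$D=\eta^{2/3}E\gamma(H),\qquad D'=\tfrac12\eta^{1/3}E|H|^2 .$$

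## 4 An Upper Bound on the Fluctuation

In this section and the next, $B$ is any continuous centered gaussian field with $B(0)=0$ and $E[B(h)-B(h')]^2=\gamma(h-h')$. Its covariance is

$$E[B(h)B(\xi)]=\tfrac12[\gamma(h)+\gamma(\xi)-\gamma(h-\xi)].\tag{4.1}$$

Since $\sqrt\gamma$ is subadditive, $\gamma(h)\le C(1+|h|^2)$. Covering a ball by unit cubes and using gaussian concentration shows that $\text{Prob}\{\sup_{|h|\le r}|B|>\delta r^2\}$ decays like $e^{-cr^2}$ for each $\delta>0$. Hence

$$F(\xi)=\max_h\big[B(h)-\tfrac12|h-\xi|^2\big]$$

is attained, and both the maximum and its location have all moments.

Every maximizer is a subgradient of the convex function $F(\xi)+\frac12|\xi|^2$, so the maximizer $H(\xi)$ is unique for almost every $\xi$. By stationarity of the increments it is almost surely unique for each $\xi$, and $H(\xi)-\xi$ has the law of $H=H(0)$. This is the statistical tilt symmetry of Schulz *et al.* (1988). Put

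$$\Sigma=E\,HH^T,\qquad \bar\gamma=E\gamma(H).$$

To compare these quantities, introduce, for $\alpha>0$ and positive definite $V$,

$$\varphi(\alpha,V)=\frac1\alpha\log E\exp\Big\{\alpha\max_h\Big[B(h)-\frac\alpha2\gamma(h)-\frac12h^TVh\Big]\Big\}.$$

Let $\varphi(0,V)$ be the expected maximum at $\alpha=0$. We need two properties of $\varphi$.

*Convexity.* First restrict $h$ to a finite set containing $0$. Write $B(h)=b_h\cdot Z_1$, where $Z_s$ is a finite-dimensional Brownian motion and $|b_h|^2=\gamma(h)$. For Lipschitz $G$, the formula of Boué and Dupuis (1998) and Borell (2000) states that

$$\log Ee^{G(Z_1)}=\sup_cE\Big[G\Big(Z_1+\int_0^1c_s\,ds\Big)-\frac12\int_0^1|c_s|^2ds\Big],$$

the supremum being over bounded adapted processes. Replacing $c$ by $\alpha c$ and completing the square gives

$$\varphi(\alpha,V)=\sup_cE\max_h\Big[B(h)-\frac12h^TVh-\frac\alpha2\int_0^1|b_h-c_s|^2ds\Big].$$

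The bracket is affine in $(\alpha,V)$ and nonincreasing in $\alpha$. Let the finite sets increase to a dense set. By monotone convergence,

$$\varphi\text{ is jointly convex for }\alpha\ge0,\qquad\varphi(\alpha,V)\le\varphi(0,V)<\infty.\tag{4.2}$$

Convexity in $\alpha$ of this kind is due to Chen (2023), and the inequality to Vitale (1996).

*Monotonicity.* For $0\prec V'\preceq V$ and $\alpha>0$,

$$\varphi(\alpha,V')-\varphi(\alpha,V)\le\frac1{2\alpha}\log\frac{\det V}{\det V'}.\tag{4.3}$$

To see this, put $\ell(h)=\exp[\alpha B(h)-\frac12\alpha^2\gamma(h)]$, and let $g_V$ be the density of $N(0,(\alpha V)^{-1})$. Weighting the probability by $\ell(\xi)$ adds $\alpha$ times (4.1) to the mean of $B$. The weighted law of $\ell(\xi+\cdot)/\ell(\xi)$ is therefore the original law of $\ell$. Hence $E\sup_h\ell(h)g_V(h-\xi)$ does not depend on $\xi$.

Since $g_{V'}$ is a mixture of translates of $g_V$, it follows that $E\sup\ell g_{V'}\le E\sup\ell g_V$. This is (4.3).

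We now combine the two properties. Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. For $v\in[0,\frac12]^m$ set

$$\psi(\alpha,v)=\varphi(\alpha,I-\operatorname{diag}v)-\varphi(0,I)-\tfrac12\sum_j\lambda_jv_j .$$

By (4.2), $\psi$ is convex, $\psi(0,0)=0$, and $\psi(\alpha,0)\le0$. Jensen's inequality and the choice $h=H$ give

$$\psi(\alpha,v)\ge-\alpha\bar\gamma/2.\tag{4.4}$$

When $v\le v'$ coordinatewise, (4.3) gives

$$\psi(\alpha,v')-\psi(\alpha,v)\le\sum_j(v_j'-v_j)\Big(\frac1\alpha-\frac{\lambda_j}2\Big).\tag{4.5}$$

A single value of $\alpha$ would detect only the eigenvalues near $1/\alpha$. To collect all of them we follow a path. For $r>0$ put

$$\zeta_j(r)=\min\Big(\frac r2,\frac{\lambda_j}4\Big),\qquad\Psi(r)=r\,\psi\Big(\frac1r,\frac{\zeta(r)}r\Big).$$

Let $r<r'$. Convexity along a ray from the origin gives $r'\psi(1/r',\zeta(r)/r')\le\Psi(r)$. Raising the second argument to $\zeta(r')/r'$ and using (4.5), we get

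$$\Psi(r')\le\Psi(r)+\sum_j[\zeta_j(r')-\zeta_j(r)]\Big(r'-\frac{\lambda_j}2\Big).$$

Also $\Psi(r)\le mr^2/2$, by (4.5) with $v=0$. Sum the preceding inequality over finer and finer partitions, and let the initial point tend to zero. For $r>\max_j\lambda_j/2$ this yields

$$\Psi(r)\le\sum_j\frac12\int_0^{\lambda_j/2}\Big(s-\frac{\lambda_j}2\Big)ds=-\frac1{16}\sum_j\lambda_j^2 .$$

On the other hand $\Psi(r)\ge-\bar\gamma/2$ by (4.4). This proves the central inequality of the paper.

**Lemma 2.** $\operatorname{tr}\Sigma^2\le8\bar\gamma$.

## 5 A Lower Bound on the Fluctuation

Integrating the derivative of $F$ along a segment gives

$$F(\xi)-F(0)=\int_0^1\xi\cdot[H(s\xi)-s\xi]\,ds .$$

It follows that $E[F(\xi)-F(0)]^2\le\xi^T\Sigma\xi$. We bound this quantity from below by projecting on linear functionals of the disorder, in the spirit of Wehr and Aizenman (1990).

Let $X$ lie in the closed linear span of the field, and put $K(h)=E[XB(h)]$. The Cameron–Martin formula gives, for real $s$,

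$$E\big[F(\xi)e^{sX-s^2EX^2/2}\big]=E\max_h\big[B(h)+sK(h)-\tfrac12|h-\xi|^2\big]\ge EF(\xi)+sEK(\xi+H).$$

The left side is differentiable in $s$, and equality holds at $s=0$. Hence $E[F(\xi)X]=EK(\xi+H)$.

Take $X=\int[B(h+\xi)-B(h)]P(dh)$, where $P$ is the law of $H$. Then $E[(F(\xi)-F(0))X]=EX^2$, and so $EX^2\le\xi^T\Sigma\xi$. If $H'$ is an independent copy of $H$, (4.1) gives

$$EX^2=E\gamma(\xi+H-H')-E\gamma(H-H').$$

The average of (4.1) under $P\times P$ is nonnegative, so $E\gamma(H-H')\le2\bar\gamma$. We have shown the following.

**Lemma 3.** *For every $\xi\in R^m$,*

$$E\gamma(\xi+H-H')\le2\bar\gamma+\xi^T\Sigma\xi .$$

## 6 Result 1: The Generalization Error

Let $\gamma(h)=E_z|z\cdot h|$. The definition of $m_1$ and Lemma 2 give

$$\bar\gamma\le E_z\sqrt{z^T\Sigma z}\le(m_1\operatorname{tr}\Sigma^2)^{1/4}\le(8m_1\bar\gamma)^{1/4}.$$

Thus $\bar\gamma\le2m_1^{1/3}$.

Since $\gamma$ is convex and $H-H'$ has mean zero, Lemma 3 implies $\gamma(\xi)\le2\bar\gamma+\xi^T\Sigma\xi$. Let $S$ attain the maximum defining $m_1$, and average over $\xi\sim N(0,r^2S)$. By Lemma 2, $\operatorname{tr}(S\Sigma)\le\sqrt{8\bar\gamma}$, so

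$$\sqrt{2/\pi}\;r\,m_1^{1/4}\le2\bar\gamma+r^2\sqrt{8\bar\gamma}\qquad\text{for all }r>0 .$$

Optimizing in $r$ gives $(2/\pi)\sqrt{m_1}\le(8\bar\gamma)^{3/2}$. Since $(2/\pi)^{2/3}/8>1/11$, Lemma 1 completes the proof of the first result.

**Theorem 1.** *For a regular machine trained by error minimization, or by Gibbs sampling at a fixed temperature,*

$$\frac1{11}(\eta^2m_1)^{1/3}\le\lim_{t\to\infty}t^{1/3}\varepsilon(t)\le2(\eta^2m_1)^{1/3}.$$

**Remark.** The theorem says when counting parameters gives the right answer. With $\chi=E_z|z|/\sqrt m$,

$$\chi^4m\le m_1\le16\chi^2m .$$

The lower bound comes from $S=I/\sqrt m$. For the upper bound, split $S$ at the eigenvalue $1/(\chi\sqrt m)$. The part above this value has trace at most $\chi\sqrt m$, and each part contributes at most $(\chi\sqrt m)^{1/2}$ to $E_z\sqrt{z^TSz}$. A family of regular machines therefore has $D$ of order $(\eta^2m)^{1/3}$ if and only if $\chi$ stays away from zero.

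## 7 Result 2: The Prediction Error

We keep $\gamma(h)=E_z|z\cdot h|$. Constants in this section are absolute. Put

$$\tau_j=\tau(2^j),\qquad b_j=2^{j/3}\tau_j^{2/3}\qquad(j\ge0).$$

Cauchy condensation gives $\sum b_j\asymp m_2^{2/3}$. By Lemma 1 it suffices to prove $\operatorname{tr}\Sigma\asymp\sum b_j$.

Scaling gives $\varphi(0,cI)=c^{-1/3}EF(0)$. This function lies above the line $EF(0)-\frac12(c-1)\operatorname{tr}\Sigma$ and touches it at $c=1$. Hence

$$EF(0)=\tfrac32\operatorname{tr}\Sigma,\qquad EB(H)=2\operatorname{tr}\Sigma.\tag{7.1}$$

*Upper bound.* In an $l$-dimensional subspace $U$, the ball $\{\gamma\le r\}$ is covered by $(3r/\delta^2)^l$ balls of radius $\delta\le\sqrt r$ in the metric $\sqrt\gamma$. Dudley's entropy bound shows that the expected supremum of $B$ on it is at most $C\sqrt{lr}$. Gaussian concentration on the shells with radii $r=2^iC'l/c^2$ then gives

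$$E\sup_{h\in U}[B(h)-c\gamma(h)]\le Cl/c\qquad(c>0).\tag{7.2}$$

Order the eigenvalues of $\Sigma$ decreasingly. Let $U_j$ be spanned by its first $2^j-1$ eigenvectors (all of them if $2^j>m$) and by optimal subspaces for $\tau_0,\dots,\tau_j$. Then $U_0=\{0\}$ and $\dim U_j\le3\cdot2^j$. For $2^j\le m$ let $P_j$ project orthogonally on $U_{j+1}\cap U_j^\perp$. We have $\sum P_j=I$ and

$$E\gamma(P_jH)\le\lambda_{2^j}^{1/2}\,E_z|P_jz|\le\lambda_{2^j}^{1/2}\tau_j .$$

By the triangle inequality, the increment variances of $B(h)$ are at most those of $\sum B_j(P_jh)$, where the $B_j$ are independent copies of $B$. The Sudakov–Fernique inequality states that, for gaussian processes with the same mean function, smaller increment variances give a smaller expected supremum. Apply it with the mean $-\sum c_j\gamma(P_jh)$ and use (7.2):

$$EB(H)\le\sum_j\big[C2^j/c_j+c_jE\gamma(P_jH)\big].$$

Optimize the $c_j$, and use Hölder's inequality with $\sum2^j\lambda_{2^j}\le2\operatorname{tr}\Sigma$. We get

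$$2\operatorname{tr}\Sigma\le C\sum_j(2^j\lambda_{2^j})^{1/4}b_j^{3/4}\le C'(\operatorname{tr}\Sigma)^{1/4}\Big(\sum_jb_j\Big)^{3/4}.$$

Thus $\operatorname{tr}\Sigma\le C\sum b_j$.

*Lower bound.* Call $j$ *good* if $b_i\le2^{|i-j|/6}b_j$ for all $i$. For any $i$, an index $j$ maximizing $2^{-|i-j|/6}b_j$ is good and satisfies $b_i\le2^{-|i-j|/6}b_j$. Hence

$$\sum_ib_i\le C\sum_{j\text{ good}}b_j .$$

A good $j$ has $\tau_j>0$ and $\tau_{j+4}\le\tau_j/2$. If $j\ge1$, it also has $\tau_{j-1}\le2\tau_j$.

For each good $j$ we construct a subspace $W_j$ with

$$\dim W_j\le2^{j+4},\qquad E_z|P_{W_j}z|\ge\frac{\tau_j}2,\qquad\gamma(h)\le L_j|h|\ \text{ on }W_j,\tag{7.3}$$

where $L_j=3\tau_j2^{-j/2}$.

If $j=0$, take $U=\{0\}$. Otherwise let $z'$ be the component of $z$ orthogonal to an optimal subspace for $\tau_{j-1}$. The matrix $A=E_z[z'z'^T/|z'|]$ has trace $\tau_{j-1}$. Let $U$ be spanned by that subspace and the first $2^{j-1}$ eigenvectors of $A$. For $h\perp U$, the Cauchy–Schwarz inequality gives

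$$\gamma(h)^2\le\tau_{j-1}h^TAh\le\tau_{j-1}^22^{1-j}|h|^2 .$$

In both cases $\dim U<2^j$ and $\gamma(h)\le L_j|h|$ on $U^\perp$. Let $U'$ be optimal for $\tau_{j+4}$, and put $W_j=(U+U')\cap U^\perp$. Then (7.3) follows from

$$\operatorname{dist}(z,U)\le|P_{W_j}z|+\operatorname{dist}(z,U').$$

To add the contributions of different scales, we compare an expected maximum with an integrated estimation error, an idea used by Zadik (2026) for majorizing measures. For a small $\theta>0$ set

$$s_j=\theta(\tau_j/2^j)^{1/3},\qquad\alpha_j=\frac1{11}\sqrt{\frac{2^j}{s_j\tau_j}}=\frac{2^j}{11\sqrt\theta\,b_j}.$$

Let $\xi_j$ be $s_j$ times a standard gaussian vector in $W_j$, independent of one another and of $B$. Put $\xi=\sum_{j\text{ good}}\xi_j$. By (7.3),

$$a_j:=E\gamma(\xi_j)\ge s_j\tau_j/3,\qquad E|\xi|^2\le16\theta^2\sum_{j\text{ good}}b_j .$$

Let $M(\alpha)$ be the expected maximum of $B(h)-\frac\alpha2\gamma(h-\xi)-\frac12|h|^2$, and $H_\alpha$ a maximizer. Then $M(0)=EF(0)$. Substituting $h=\xi$ and $h=H_\alpha$ gives, for $\alpha'<\alpha$,

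$$M(\alpha)\ge-\tfrac12E|\xi|^2,\qquad M(\alpha')-M(\alpha)\ge\tfrac12(\alpha-\alpha')E\gamma(H_\alpha-\xi).\tag{7.4}$$

The point $H_\alpha$ can be taken to be a function of the field

$$Y(h)=B(h)-\tfrac\alpha2[\gamma(h-\xi)-\gamma(\xi)].$$

Condition on all $\xi_i$ with $i\ne j$. Let $Q$ be the law under which $\xi_j$ keeps its distribution and $Y$ is generated independently with $\xi_j$ replaced by zero. By (4.1) and the Cameron–Martin formula, the true law of $(\xi_j,Y)$ has relative entropy $\alpha^2a_j/2$ with respect to $Q$.

For fixed $h$, the function $\xi_j\mapsto\gamma(h-\xi)$ is $L_j$-Lipschitz. Its mean is at least $a_j$, by symmetry and the triangle inequality. Gaussian concentration therefore gives, for $\kappa>0$,

$$E_Q\exp\{\kappa[a_j-\gamma(H_\alpha-\xi)]\}\le\exp(\kappa^2s_j^2L_j^2/2).$$

The variational formula for relative entropy, optimized over $\kappa$, yields

$$E\gamma(H_\alpha-\xi)\ge a_j-\alpha s_jL_j\sqrt{a_j}.$$

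At $\alpha=\alpha_j$ the right side is at least $a_j/2$.

For good indices $i<j$ we have $\alpha_i/\alpha_j\le2^{-5/6}<3/5$. Summing (7.4) over consecutive good indices, starting from $\alpha'=0$, gives

$$EF(0)\ge\sum_{j\text{ good}}\frac{\alpha_ja_j}{10}-\frac12E|\xi|^2\ge\Big(\frac{\sqrt\theta}{330}-8\theta^2\Big)\sum_{j\text{ good}}b_j .$$

Choose $\theta$ so that the factor is positive, and use (7.1). This proves the second result.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\lim_{t\to\infty}t^{2/3}\Delta(t)\asymp(\eta\,m_2^2)^{1/3}.$$

## 8 Result 3: General Fields and Interfaces

Return to a general $\gamma$, and put $\Gamma(S)=E\gamma(S^{1/2}g)$. A linear change of coordinates reduces Result 3 to $V=I$.

Subadditivity of $\sqrt\gamma$, together with Lemma 3 at $\xi$ and at $0$, gives

$$\gamma(\xi)\le2E\gamma(\xi+H-H')+2E\gamma(H-H')\le8\bar\gamma+2\xi^T\Sigma\xi .$$

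Averaging over $\xi\sim N(0,S)$ and using Lemma 2,

$$\Gamma(S)-\operatorname{tr}S^2\le8\bar\gamma+\operatorname{tr}\Sigma^2\le16\bar\gamma .$$

For the converse, use the Lévy–Khintchine representation

$$\gamma(h)=h^TAh+\int(1-\cos\omega\cdot h)\,\Pi(d\omega),$$

where $A\succeq0$ and $\Pi$ is a positive measure. It gives

$$\Gamma(S)=\operatorname{tr}(AS)+\int\big(1-e^{-\omega^TS\omega/2}\big)\Pi(d\omega).$$

With $s=\omega^T\Sigma\omega/2$ we have $E(1-\cos\omega\cdot H)\le\min(2,s)\le\frac52(1-e^{-s})$. Hence $\Gamma(\Sigma)\ge2\bar\gamma/5$. Since $\Gamma$ is concave and vanishes at zero, Lemma 2 gives, at $S=\Sigma/40$,

$$\Gamma(S)-\operatorname{tr}S^2\ge\frac{\bar\gamma}{100}-\frac{\bar\gamma}{200}.$$

**Theorem 3.** *Let $B$ be a continuous centered gaussian field on $R^m$ with stationary increments of variance $\gamma$, and let $V\succ0$. The maximizer $H$ of $B(h)-\frac12h^TVh$ satisfies*

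$$\frac\Phi{16}\le E\gamma(H)\le200\,\Phi,\qquad\Phi=\sup_{S\succeq0}\big\{\Gamma(S)-\operatorname{tr}[(VS)^2]\big\}.$$

As an application, let $h_i$ be real heights on the $m=L^d$ sites of $\{1,\dots,L\}^d$, with $L\ge2$. Let $V$ be the positive lattice Laplacian with zero boundary values. Take $B(h)=\sum_iB_i(h_i)$, where the $B_i$ are independent two-sided fractional Brownian motions of index $\rho\in(0,1)$. This is the model of Dembin *et al.* (2025) with scalar heights. Constants may now depend on $d$ and $\rho$.

We have $\Gamma(S)=c_\rho\sum_iS_{ii}^\rho$. Put $J=\operatorname{tr}V^{-2}/m$ and $s=\operatorname{tr}S/m$. The Jensen and Cauchy–Schwarz inequalities give

$$\Gamma(S)\le c_\rho ms^\rho,\qquad\operatorname{tr}[(VS)^2]\ge ms^2/J.$$

For $S$ proportional to $V^{-2}$ the second relation is an equality. The sine eigenvectors of $V$ have squared entries at most $2^d/m$, so for this choice $S_{ii}\le2^ds$ and $\Gamma(S)\ge2^{-d}c_\rho ms^\rho$. Maximizing over $s$ gives $\Phi\asymp mJ^{\rho/(2-\rho)}$. The eigenvalues of $V$ are comparable to $|l|^2/L^2$ for $l\in\{1,\dots,L\}^d$, which determines $J$.

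**Corollary.** *The optimal interface satisfies*

$$\Big(L^{-d}\sum_iE|H_i|^{2\rho}\Big)^{1/(2\rho)}\asymp
\begin{cases}L^{(4-d)/(4-2\rho)},&d<4,\\(\log L)^{1/(4-2\rho)},&d=4,\\1,&d>4.\end{cases}$$

*In particular, for $d=4$ and $\rho=1/2$ the mean absolute height has order $(\log L)^{1/3}$.*

The orders for $d\ne4$ are those already found by Dembin *et al.* (2025).

## 9 Discussions

A solvable example gives a check. Suppose that $m$ separate thresholds act on $m$ disjoint input regions, which carry fractions $\pi_j$ of the boundary measure. Hölder's inequality gives $m_1=(\sum\pi_j^{2/3})^3$. The limit splits into one-dimensional problems, and the moments of Chernoff's distribution give

$$D\approx0.655\,(\eta^2m_1)^{1/3},\qquad D'\approx0.332\,\eta^{1/3}\sum_j\pi_j^{1/3}.$$

If $\pi_j\propto j^{-2}$ and $\eta$ is fixed, $D$ stays bounded as $m$ grows, while $D'$ grows like $m^{1/3}$. The two errors therefore require different effective numbers of parameters.

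The annealed approximation misses even the exponent of these curves. It replaces $e^{-N(w)/T}$ by its mean $[1-(1-e^{-1/T})R(w)]^t$, which is concentrated within distance $t^{-1/2}$ of $w_0$. This weight retains the metric $V$ but loses the Finsler norm, which governs the fluctuation of $N$. The number $m_1$ depends on both.

We have not determined the exact coefficients, and our constants are not optimized. We have also not estimated how large $t$ must be, as a function of $m$, before the asymptotic laws apply. It would be useful to know the true range of $D/(\eta^2m_1)^{1/3}$ over regular machines.
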